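# Entry Conditions up to the Single-File Flow Rate for Unmanned Aircraft System Traffic Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial potential fields have been proposed for managing small unmanned aircraft systems (sUAS) in a traffic link without reviewing their trajectories. The existing entry condition bounds the total energy in the link and assumes one relaxation constant for any number of aircraft. We ask how much energy each entry of an endless stream can actually bring in.

We consider a straight link with polygonal cross-section, finite-range repulsive potentials with quadratic onset, a common damping gain $K\le K_0$, and streams with mean headway at least $T$ and bounded bursts. In units where the interaction range and the reference speed are 1, we prove that an entry energy of $c\min\{1,KT\}$ is safe for all time whenever $T\ge1$. Lateral positions are arbitrary and aircraft may overtake. This order is optimal in rectangular links wider than two interaction ranges, if aircraft may enter in pairs. For single entries of small energy, the worst-case total energy diverges logarithmically as $T\downarrow1$. At $T=1$ the traffic is therefore safe although its total energy has no uniform bound. Safety for $T<1$ remains open.

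## 1 Introduction

When many sUAS share an airspace, reviewing every flight plan becomes impractical. Zhou, Sun, Hwang and Sun [1] proposed instead that the traffic authority publish an artificial potential field (APF) protocol for each link of a network. As in flocking control [2], the Hamiltonian $H$ of a fixed group decreases, and a small value of $H$ guarantees separation, boundary clearance and admissible speeds.

A link, unlike a flock, keeps receiving aircraft. To handle this, [1] derives a decay estimate $H(t)\le\lambda H(0)/t$ from an assumed gradient inequality. It concludes that $H\le h_0$ if each entry adds at most $h$ and entries are at least $\lambda h_0/(h_0-h)$ apart. This argument needs the same $\lambda$ for every number of aircraft. However, a long and uniformly compressed file can relax only from its two ends. We therefore ask directly: *at a given flow rate, what is the largest entry energy that keeps an endless stream safe?*

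Related results do not answer this question. Collision avoidance on lane-free roads has been proved for a fixed group, using singular potentials and the total energy [3]. String stability gives estimates independent of the group size, but for vehicles with fixed neighbors. The $L^\infty$ criterion of [4] requires contraction, which a translation-invariant protocol lacks, and the result of [5] for potential-based cruise control is an $L^2$ estimate. Safe arrival gaps for air corridors have been obtained on a single track [6]. Local energy estimates are available for extended dissipative systems [7, 8] and for infinitely many particles in a tube [9]. In our setting, the local energy balance alone gives a bound that grows like the square root of the distance flown.

Our main tool ranks the aircraft by their position along the link and compares the $k$-th ranked aircraft with the $k$-th slot of a virtual single file. Both repulsion and overtaking act on the resulting distance with a favorable sign. The second derivative of a squared distance is a standard tool for damped convex systems [10], and a Wasserstein version appears in [11]. Here it is localized and applied to a nonconvex three-dimensional system with entries. We also use the argument that makes concave constraints pseudonormal [12], and a mechanism analogous to Fermi acceleration [13].

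Under the assumptions of Section 3, this paper makes three contributions:

1. An entry energy of order $\min\{1,KT\}$ is safe at every flow rate up to one aircraft per interaction range, and disturbances decay along the link (Theorem 1).
2. In rectangular links wider than two interaction ranges, with entries in pairs, a larger constant multiple of this energy can cause a loss of separation (Theorem 2).
3. For single entries of small energy, the worst-case Hamiltonian diverges exactly logarithmically at that flow rate. Above it, the decay estimate fails (Theorem 3).

Section 2 describes the admission scheme. Section 3 contains the model, the results and their proofs. Section 4 interprets them for the parameters of [1], and Section 5 concludes.

## 2 Elements of the Admission Scheme

The scheme involves three elements.

1. **Link.** The link has a fixed cross-section, a reference velocity and an APF protocol. As in [1], it is infinitely long, so aircraft never leave it.
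2. **Entrance.** The entrance performs two checks.
   - *Metering:* it limits the mean flow rate and the size of bursts, as a traffic regulator does in a communication network [14].
   - *Energy:* it limits the energy added by each entry. This involves only the entrants and the aircraft within their interaction range.
3. **sUAS.** Each aircraft executes the protocol. No lane or order is assigned. The slots introduced below occur only in the proofs.

## 3 Problem Formulation and Entry Condition Analysis

### 3.1 Dynamic Model

We use the feedback-linearized model of [1], with a common damping gain $K>0$ as in its convergence analysis. Choose units in which the Euclidean range of the pair potential and the reference speed $\|\hat v\|$ are both 1.

In the frame moving with $\hat v=(1,0,0)$, aircraft $i$ has position $q_i=(x_i,y_i)\in\mathbb R\times\mathbb R^2$ and velocity error $v_i=\dot q_i$. The entrance is the plane $x=-t$, and $z_i=x_i+t$ is the distance from it. The lateral positions with the desired boundary clearance form a nonempty bounded polygon $P=\{y:A_ny\le b_n\text{ for all }n\}$.

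Define the overlaps
$$g_{ij}=1-|q_i-q_j|,\qquad g^b_{in}=A_ny_i-b_n .$$
With the potentials written as functions of the overlaps, the closed loop is
$$\ddot q_i+K\dot q_i=F_i=-\nabla_{q_i}\Psi,\qquad \Psi=\sum_{i<j}\psi(g_{ij})+\sum_{i,n}\psi_b(g^b_{in}).\tag{1}$$

**Assumption 1.** The functions $\psi\in C^1(-\infty,1)$ and $\psi_b\in C^1(\mathbb R)$ vanish for $g\le0$. Their derivatives are Lipschitz, positive for $g>0$, and bounded below by a positive multiple of $g$ for small $g>0$.

Convexity is not required. The $\log\cosh$ potentials of [1], with the $\sigma$-norm used there, satisfy Assumption 1.

The force between two aircraft and its axial component have magnitudes
$$f_{ij}=\psi'(g_{ij}),\qquad \sigma_{ij}=f_{ij}\frac{|x_i-x_j|}{|q_i-q_j|}.$$
The walls exert no axial force. The Hamiltonian is $H=\sum_ie_i$, where
$$e_i=\tfrac12|v_i|^2+\tfrac12\sum_{j\ne i}\psi(g_{ij})+\sum_n\psi_b(g^b_{in}).$$

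### 3.2 Problem Formulation

The operating constraints are:

- $C_1$: $\underline v\le|\hat v+v_i|\le\overline v$, where $\underline v<1<\overline v$.
- $C_2$: $|q_i-q_j|\ge d_{\min}$, where $0<d_{\min}<1$.
- $C_3$: every wall overlap is at most a given positive margin.

A *stream* is a finite or infinite sequence of aircraft entering an initially empty link at times $0\le t_1\le t_2\le\cdots$, with $x_k(t_k)=-t_k$. All quantities are taken right-continuous at entries.

**Assumption 2.** For some $T>0$, integer $M\ge1$ and $h>0$,
$$t_l-t_k\ge(l-k+1-M)T\quad(l>k),\qquad H(t_k)-H(t_k^-)\le h .$$

We call such a stream *$(T,M,h)$-admissible*. For $M=1$, aircraft enter singly with headway at least $T$. Groups of at most $M$ aircraft entering at least $MT$ apart also satisfy the first condition.

The *entry tolerance* $h^*(K,T,M)$ is the supremum of those $h$ for which every admissible stream satisfies $C_1$–$C_3$ for all time.

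Fix $K_0\ge1$ and assume $K\le K_0$. The letters $c,C$ denote positive constants depending only on the link, its constraints, the potentials, $M$ and $K_0$. In particular they are independent of $K$, $T$, $h$ and the number of aircraft. Put
$$s=T-1,\qquad \mu=\frac{h}{\min\{1,KT\}},\qquad \nu=\mu+(M-1)\min\{1,KT\}.$$

Choose $\eta_0\in(0,1]$ so small that $\max_ie_i\le\eta_0$ implies $C_1$–$C_3$, $|v_i|\le1/2$, and that all overlaps are at most $1/4$. In this regime:

- A slab of axial length 2 contains at most a fixed number $N_0$ of aircraft.
- Each pair or wall force is comparable to the positive part of its overlap, and its square is comparable to its potential. Hence $|F_i|^2\le Ce_i$.
- Every aircraft moves away from the entrance, with $1/2\le\dot z_i\le3/2$.

### 3.3 Control Protocol Analysis

We first show that small energies are controlled by velocities, net forces and axial pair forces. For a weight $w:\mathbb R\to(0,\infty)$, write $w_i=w(x_i)$ and
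$$E=\sum_iw_ie_i,\qquad \mathcal V=\sum_iw_i|v_i|^2,\qquad \mathcal F=\sum_iw_i|F_i|^2,$$
$$\mathcal A=\sum_{i\ne j}w_i\sigma_{ij}^2,\qquad \mathcal S=\sum_{i\ne j}w_i\sigma_{ij}.$$

**Proposition 1.** There is $\eta\in(0,\eta_0]$ such that, if $\max_ie_i\le\eta$ and $|w'|\le4w$, then
$$E\le C(\mathcal V+\mathcal F+\mathcal A).\tag{2}$$

*Proof.* Consider the compact set of configurations of at most $N_0$ aircraft with $|x_i|\le1$ and all overlaps at most $1/4$. We claim that on this set
$$\Psi\le C|\nabla\Psi|^2\quad\text{whenever $\Psi$ is sufficiently small.}\tag{3}$$

Otherwise there are configurations $q^r\to q$, with a fixed number of aircraft, such that $0<\Psi(q^r)\to0$ and $|\nabla\Psi(q^r)|^2/\Psi(q^r)\to0$. Index all pair and wall overlaps by $a$, so that $\nabla\Psi=\sum_af_a\nabla g_a$ with $f_a\ge0$. Since $|f|^2$ is comparable to $\Psi$, a subsequence of $f(q^r)/|f(q^r)|$ converges to a unit vector $\omega\ge0$ with $\sum_a\omega_a\nabla g_a(q)=0$.

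Every $g_a$ is concave, so $q$ maximizes $\sum_a\omega_ag_a$. The maximum is nonpositive because $\Psi(q)=0$. But $\omega_a>0$ implies $g_a(q^r)>0$ for large $r$. This contradiction proves (3).

In a general configuration, join two aircraft when $|x_i-x_j|\le1/N_0$. A connected set of $N_0+1$ aircraft would lie in a slab of length 1. Hence each connected component $G$ has at most $N_0$ members and axial extent at most 1. For small $\eta$, (3) applies, after an axial translation, to the potential $\Psi_G$ of this component alone.

If $i\in G$ and $j\notin G$, then $f_{ij}\le N_0\sigma_{ij}$. These forces account for the difference between $-\nabla_{q_i}\Psi_G$ and $F_i$, and their squares bound the remaining pair energies. Thus
$$\sum_{i\in G}e_i\le C\sum_{i\in G}\Big(|v_i|^2+|F_i|^2+\sum_j\sigma_{ij}^2\Big).$$
The weights are comparable within $G$, so summing over the components gives (2). ∎

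For the rest of this subsection assume
$$1\le T\le2K_0/K.\tag{4}$$
Define slot times by $\tau_1=t_1$ and $\tau_k=\max\{t_k,\tau_{k-1}+T\}$. Since $\tau_k=\max_{j\le k}(t_j+(k-j)T)$, Assumption 2 gives
$$\tau_{k+1}-\tau_k\ge T,\qquad 0\le\tau_k-t_k\le(M-1)T.\tag{5}$$

A *window* consists of an observation time, a distance $z\ge0$ from the entrance, and a length $L$ such that
$$L\ge2K_0/K,\qquad z\le KL^2.$$
In particular $L\ge T\ge1$ and $KL\ge1$. Within a window we shift $t$ and $x$ by opposite amounts so that the observation time is $t=z$. The entrance is still $x=-t$, and the observed point is $x=0$. Entry times may now be negative. We use the weight
$$\ell(x)=\sqrt{L^2+x^2},\qquad w(x)=\big(L/\ell(x)\big)^4,\qquad |w'|\le4w/\ell .$$

Since $x_i\ge-t$, we have
$$\frac1{K\ell(x_i)^2}\le\gamma(t):=\frac1{K\ell(\min\{t,0\})^2},\qquad \int_{-\infty}^z\gamma\,dt=\frac{\pi}{2KL}+\frac z{KL^2}\le3.\tag{6}$$

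Let $I(t)=h\sum_{t_k>t}w(t_k)$. By (5), $w(t_k)\le Cw(\tau_k)$. Comparing sums over the slots with integrals, and using $h\le\mu KT$, gives
$$\sum_kw(t_k)\le\frac{CL}T,\qquad I(-\infty)\le C\mu KL,\qquad I(z/4)\le C\mu KL\Big(\frac Lz\Big)^3,\tag{7}$$
the last for $z>0$.

**Proposition 2.** Suppose $\max_ie_i\le\eta$ up to the observation time. Then, for $-\infty\le t\le z$,
$$\sup_{[t,z]}E+K\int_t^z(\mathcal V+\mathcal F)\le C\big(E(t)+I(t)\big),\tag{8}$$
where $E(-\infty)=0$.

*Proof.* Let $n_{ij}=(q_i-q_j)/|q_i-q_j|$. Between entries,
$$\dot E=-K\mathcal V+\sum_iw'(x_i)\dot x_ie_i+\frac12\sum_{i<j}(w_i-w_j)f_{ij}\,n_{ij}\cdot(v_i+v_j).$$
The last two terms are at most $C\sum_iw_i|v_i|\sqrt{e_i}/\ell(x_i)$. By Young's inequality and (6),
$$\dot E\le-\tfrac K2\mathcal V+C\gamma E.$$
An entry at $t_k$ affects only aircraft within distance 1 of the entrance, so it raises $E$ by at most $Chw(t_k)$. Gronwall's inequality gives (8) without the term $\mathcal F$.

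Next let $X=\sum_iw_i\,v_i\cdot F_i$, so that $|X|\le CE$. The forces are Lipschitz, so $|\dot F_i|\le C\sum_{j:|q_j-q_i|\le1}|v_j|$ almost everywhere. Between entries this gives
$$\dot X\ge\mathcal F-KX-C\mathcal V\ge\tfrac12\mathcal F-C\mathcal V.\tag{9}$$

To bound the jump of $X$ at $t_k$, apply the part already proved to the window observed at that entry, with distance 0 and length $2K_0/K$. By (7), aircraft within distance 1 of the entrance have $|v_i|\le C\sqrt\mu$. Every newly created force is at most $C\sqrt h$. The jump therefore has magnitude at most
$$Cw(t_k)\sqrt{\mu h}\le Cw(t_k)h/K.$$
Integrating (9) and multiplying by $K$ completes the proof. ∎

Proposition 2 permits the energy to grow with $L$. To obtain decay, let $\xi_1\ge\xi_2\ge\cdots$ be the axial coordinates in decreasing order, and set
$$u_k=\xi_k+\tau_k .$$
Thus $u_k$ is the displacement from the slot $-\tau_k$ of whichever aircraft currently has rank $k$.

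**Proposition 3.** Suppose $\max_ie_i\le\eta$ and $|u_k|\le\ell(\tau_k)/2$ for all $k$, up to the observation time. Then
$$K\sum_kw(\tau_k)u_k(z)^2+\int_{-\infty}^z(E+s\mathcal S)\,dt\le C\nu L.\tag{10}$$

*Proof.* In this proof we index aircraft by rank. Define
$$G_k(\xi)=\int_{-\tau_k}^{\xi}w(x)(x+\tau_k)\,dx,\qquad W=\sum_kG_k(\xi_k).$$
By the hypothesis on $u_k$, the weight is comparable to $w(\tau_k)$ between $-\tau_k$ and $\xi_k$. Hence $G_k(\xi_k)$ is comparable to $w_ku_k^2$, and $|G_k''(\xi_k)|\le5w_k$.

For $k<l$, the function $G_k-G_l$ has derivative $w\,(\tau_k-\tau_l)<0$. Removing an inversion therefore lowers the cost of an assignment of aircraft to slots. So $W$ is the minimum cost over all assignments.

Between entries, $W$ is thus a minimum of finitely many $C^2$ functions of time, and is locally semiconcave. The singular part of its second derivative is nonpositive. At almost every time, $\dot W$ equals the derivative for a minimizing assignment, and $\ddot W$ is at most the second derivative for that assignment. By (1), in the sense of distributions,
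$$\ddot W+K\dot W\le5\mathcal V+\sum_{k<l}\sigma_{kl}(w_ku_k-w_lu_l).$$

If $k<l$ and the two aircraft interact, then
$$u_k-u_l=(\xi_k-\xi_l)-(\tau_l-\tau_k)\le(1-g_{kl})-T=-(g_{kl}+s).\tag{11}$$
Also $g_{kl}\ge c\sigma_{kl}$ and $|w_k-w_l|\le Cw_l/\ell(\xi_l)$. Therefore
$$w_ku_k-w_lu_l\le-w_k(c\sigma_{kl}+s)+Cw_l|u_l|/\ell(\xi_l).$$
Using $s\ge0$, Young's inequality and (6), we get
$$\ddot W+K\dot W+c(\mathcal A+s\mathcal S)\le5\mathcal V+C\gamma KW.\tag{12}$$

Entrants take the last ranks and leave the other ranks unchanged. By (5) they have $0\le u_k\le(M-1)T$. Each entrant therefore raises $\dot W+KW$ by at most
$$Cw(t_k)\big((M-1)T\sqrt h+K(M-1)^2T^2\big)\le Cw(t_k)\big(h/K+(M-1)KT^2\big)\le Cw(t_k)T\nu .$$
By (7), these jumps total at most $C\nu L$.

Moreover, $|\dot W|\le C\sqrt{WE}\le KW/2+CE/K$. By (7) and (8),
$$\sup E/K+\int_{-\infty}^z(\mathcal V+\mathcal F)\le C\mu L.$$
Integrating (12) now gives, for $t\le z$,
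$$\tfrac K2W(t)+c\int_{-\infty}^t(\mathcal A+s\mathcal S)\le C\nu L+C\int_{-\infty}^t\gamma KW .$$
Gronwall's inequality bounds the left side by $C\nu L$. The bound on $\int E$ follows from (2). ∎

### 3.4 Entry Condition Design

The two window estimates vary in opposite directions with the distance from the entrance. Together they give a bound valid along the whole link.

**Theorem 1.** Let Assumption 1 hold, and fix $M$ and $K_0$. There are $\mu_0,C>0$ with the following property. If $0<K\le K_0$, $T\ge1$ and
$$h\le\mu_0\min\{1,KT\},\tag{13}$$
then every $(T,M,h)$-admissible stream satisfies, for all time:

(i) $e_i\le\min\{\eta,C\sqrt{\mu\nu}\}$ for every aircraft. In particular $C_1$–$C_3$ hold.

(ii) The decay estimate
$$e_i\le\frac{C\nu}{\sqrt{1+Kz_i}}.\tag{14}$$
In particular, the velocity error and the positive overlaps of every aircraft tend to zero.

*Proof.* Replacing $T$ by $\min\{T,2K_0/K\}$ preserves admissibility and does not change $\mu$ or $\nu$. We may therefore assume (4). We also assume $\mu\le1$, so that $\nu\le M$.

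Let $\Lambda\ge4K_0^2$ be chosen below, and define
$$L(z)=\frac{\sqrt{\Lambda+Kz}}K .$$
This is a permissible window length at distance $z$. Until $\Lambda$ is chosen, all constants are independent of it. Suppose that, up to some observation time,
$$e_i\le\eta,\qquad |u_k(t)|\le\tfrac13L\big((t-\tau_k)_+\big)\quad\text{for all }i,k.\tag{15}$$

In the window with distance $z$ and length $L=L(z)$, we have $(t-\tau_k)_+\le z+|\tau_k|$ and
$$L(z+|\tau_k|)^2=L^2+|\tau_k|/K\le L^2+L|\tau_k|\le\tfrac32\ell(\tau_k)^2 .$$
Hence $|u_k|\le\ell(\tau_k)/2$, and Propositions 2 and 3 both apply. Write $\zeta=Kz$. By (7) and (8),
$$E(z)\le C\mu\sqrt{\Lambda+\zeta}.\tag{16}$$

If $\zeta\ge\Lambda$, then $L/z\le\sqrt{2/\zeta}$. By (10) there is $t\in[z/4,z/2]$ with $E(t)\le C\nu\zeta^{-1/2}$, and (7) gives $I(z/4)\le C\mu/\zeta$. Applying (8) from this time yields
$$\sup_{[z/2,z]}E\le C\nu\zeta^{-1/2}\qquad(\zeta\ge\Lambda).\tag{17}$$

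An aircraft at distance $z$ at the observation time has weight 1. We use (16) when $\zeta\le\Lambda$, and the geometric mean of (16) and (17) otherwise. This gives
$$e_i\le C\mu\sqrt\Lambda+C\sqrt{\mu\nu}.\tag{18}$$

To estimate $u_k$ at an observation time $t$, take the window with $z=(t-\tau_k)_+$. In its coordinates $0\le\tau_k\le(M-1)T$, so $w(\tau_k)\ge c$. By (10),
$$u_k^2\le C\nu L/K\le CL^2/\sqrt\Lambda.\tag{19}$$

Choose $\Lambda$ so large that (19) gives $|u_k|\le L/6$, and that $(M-1)T\le L(0)/6$ under (4). Then choose $\mu_0\le\eta/4$ so small that (18) gives $e_i\le\eta/2$.

Thus (15) improves itself by a factor of two. An entry adds at most $h\le\eta/4$ to any $e_i$, leaves the existing $u_k$ unchanged, and creates new ones of size at most $L(0)/6$. So (15) remains strict after each entry. These quantities are continuous between entries, and every bounded time interval contains finitely many entries. Hence the solution is global and (15) holds for all time. Statements (i) and (ii) follow from (16)–(18), since $\mu\le\nu$. ∎

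**Remark 1.** An isolated aircraft with entry energy $h$ can drift by $\sqrt{2h}/K$. At equality in (13), with $KT$ small, this is of order $(KT)^{-1/2}$ mean spacings. In a wide link, Theorem 1 therefore covers streams with arbitrarily many overtakings per aircraft as $KT\to0$. By comparison, a rule that prevents all interactions between single entrants must have $h\le K^2s^2/8$, which vanishes at $T=1$.

### 3.5 Optimality of the Entry Condition

We next show that the small energies of many aircraft can be transferred to one. In the construction, a *runner* overtakes a sequence of pairs. Each pair closes in laterally as the runner passes between its members, and pushes it forward.

**Theorem 2.** Let Assumption 1 hold, and let $P$ be a rectangle with a side longer than 2. There is $C$ such that, for all $0<K\le K_0$ and $T\ge1$, some finite $(T,2,C\min\{1,KT\})$-admissible stream violates both $C_1$ and $C_2$. Consequently, for every fixed $M\ge2$,
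$$c\min\{1,KT\}\le h^*(K,T,M)\le C\min\{1,KT\}.\tag{20}$$

*Proof.* If $KT$ is bounded below, it suffices to let two aircraft enter too close together and too fast. We may therefore assume that $KT$ is small. Write $P=[-b,b]\times[-b',b']$ with $b>1$. All motion will lie in the midplane of width $2b$ and will be symmetric about the axis. Fix $U\ge1$ with
$$1+U>\overline v,\qquad U^2>4\psi(1-d_{\min})+2.$$

*Time reversal.* Reverse both $t$ and $x$. The equation becomes $\ddot q=K\dot q+F$. The entrance moves toward negative $x$ at unit speed and removes the aircraft it meets. In the time variable $\theta=(e^{Kt}-1)/K$,
$$q''=\alpha F,\qquad \alpha=(1+K\theta)^{-2}=e^{-2Kt}.$$
For an isolated group, the axial momentum $\sum x_i'$ is conserved, and
$$\mathcal H=\tfrac12\sum|q_i'|^2+\alpha\Psi=\alpha H$$
is nonincreasing. Speeds below refer to $\theta$ unless stated otherwise. We will check that $\alpha\ge1/4$ throughout.

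*One encounter.* Let the runner start on the axis at $x=0$ with speed $V\in(0,U]$. Place a pair at rest at $(1,\pm r)$, where $3/4\le r\le1$, and follow the motion for a time $4/V$. Let $\Pi=\int\alpha f\,d\theta$, where $f$ is the force between the runner and either member of the pair. Let $\kappa>0$ be a small constant with $4\kappa<b-1$.

While $\Pi\le\kappa V$, each member has speed at most $\kappa V$ and moves by at most $4\kappa$. It therefore meets neither a wall nor its partner. The speed of the runner stays within $2\kappa V$ of $V$. If this lasts for the whole interval, the runner ends near $x=4$ and the encounter is over.

For $r=1$ we have $\Pi=0$. For $r=3/4$, the bound $\Pi\le\kappa V$ cannot last. If it did, the runner would spend a time at least $c/V$ within distance $7/8$ of each member. That would give $\Pi\ge c/V\ge cV/U^2>\kappa V$ for small $\kappa$.

By continuous dependence, there is $r_1$ at which the final value of $\Pi$ is $\kappa V$, with $\Pi\le\kappa V$ for all $r\in[r_1,1]$. The outward lateral component of the force is at least $3f/4$. Hence, at $r=r_1$, each member ends with lateral speed at least $3\kappa V/4$. Since $\mathcal H$ does not increase, the final speed $V'$ of the runner satisfies $V'^2\le(1-\kappa^2)V^2$.

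By the intermediate value theorem, every $V'>0$ with
$$(1-\kappa^2)V^2\le V'^2\le V^2\tag{21}$$
is attained for some $r\in[r_1,1]$. The pair is left with axial speed $(V-V')/2$ and with $\mathcal H\le(V^2-V'^2)/2$. By symmetry, its later interactions with itself and with the walls do not change its axial speed.

*A sequence of encounters.* Put $D=10T$, $\delta=BKT$ with a large constant $B$, and $U_n=\sqrt{U^2-2n\delta}$. Let $N$ be the first index with $\kappa^2U_N^2<2\delta$. For small $KT$ we have $N\ge1$.

Start the runner at $x=0$, $\theta=0$, with speed $U$. For $0\le n<N$, place pair $n$ at rest at $x=nD+1$. By (21), its offset can be chosen so that it slows the runner from $U_n$ to $U_{n+1}$. Place one more aircraft at rest on the axis at $x=-D$.

The runner crosses $[nD,(n+1)D]$ with speed at least $U_n/2$. Since $U_n-U_{n+1}\ge\delta/U_n$, it reaches $ND$ at a time
$$\theta_N\le2D\sum_{n<N}U_n^{-1}\le2DU/\delta .$$
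Also $N\le U^2/(2\delta)$. Choose $B$ so large that these bounds give
$$\theta_N+(N+1)D\le1/(2K).\tag{22}$$
The same bounds, applied inductively, justify $\alpha\ge1/4$ in each encounter.

No other encounters occur. The final axial speeds $a_n=\delta/(U_n+U_{n+1})$ of the pairs increase with $n$, and $a_n\le\kappa U_n$. The runner is therefore always faster than the pairs it has passed. Until encounter $n+1$ ends, pairs $n$ and $n+1$ move by at most $8\kappa D$ in total, and afterwards they separate. So consecutive pairs stay at least $D/2$ apart axially. The same holds for pair 0 and the extra aircraft, and for the last pair and the runner at time $\theta_N$.

*The stream.* Let the entrance meet the runner at time $\theta_N$. It then removes all other aircraft within a further $t$-time $(N+1)D$. Since $t\le\theta$, (22) gives $e^{Kt}\le2$ throughout, so $\alpha\ge1/4$. In $t$-time the pairs have axial speed at most $2\kappa U\le1$. Successive removals are therefore at least $D/4\ge2T$ apart. A removed pair has $H\le4\delta$, and the runner has $H\le4\delta/\kappa^2$.

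Reversing again gives a $(T,2,4\delta/\kappa^2)$-admissible stream. Its runner reaches velocity error $U$, which violates $C_1$.

At that moment the pairs are at rest behind the runner, and the extra aircraft is at rest a distance $D$ ahead. While their distance $R$ decreases, it satisfies $\ddot R+K\dot R=2\psi'(1-R)$. The quantity $\frac12\dot R^2+2\psi(1-R)$ starts at $U^2/2$ and loses at most $KUD\le1$. By the choice of $U$, the distance $R$ falls below $d_{\min}$.

This proves the upper bound in (20). The lower bound is Theorem 1. ∎

### 3.6 Growth of the Hamiltonian

We finally determine how far a bound on $H$, as used in [1], can reach. The lower bounds use single files.

Let $1/2\le T\le2$. Let aircraft enter at times $t_k=kT$ on one line parallel to the axis in $\mathbb R\times P$, with purely axial velocity errors $\epsilon_k$. While $\max_ie_i\le\eta$, they stay ordered on this line and only consecutive aircraft interact. Put
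$$u_k=x_k+t_k,\qquad g_k=g_{k,k+1}=u_{k+1}-u_k-s,\qquad f_k=\psi'(g_k),\qquad p_k=Ku_k+\dot u_k,$$
with $f_k=0$ when either aircraft is absent. Then
$$\dot p_k=f_k-f_{k-1},\qquad p_{k+1}-p_k=K(g_k+s)+\dot g_k.\tag{23}$$
Write $s_-=\max\{-s,0\}$.

**Proposition 4.** Suppose that, before time $t$, all $e_i\le\eta$ and each aircraft entered at distance at least 1 from its predecessor. There are constants $B_0,c_1>0$ such that:

(i) For any index $m$, any $n\ge B_0/K$ with $t\le t_m+Kn^2$, and any $\bar p\in\mathbb R$, the weights $\omega_k=e^{-|k-m|/n}$ satisfy
$$\sum_k\omega_k(p_k(t^-)-\bar p)^2+K\int_0^t\sum_k\omega_kf_k^2\le C\sum_k\omega_k^{1/2}(\epsilon_k-\bar p)^2+CK^2n^3s_-^2.\tag{24}$$

(ii) If $t=t_{m+1}$ and, for some $\epsilon>0$ and all $k$,
$$\epsilon/2\le\epsilon_k\le\epsilon,\qquad |\epsilon_{k+1}-\epsilon_k|\le c_1\epsilon K^{3/2},\qquad s_-\le c_1\epsilon K^{1/2},\tag{25}$$
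then aircraft $m+1$ also enters at distance at least 1 from its predecessor.

*Proof.* (i) Take $B_0\ge2K_0$, and let $\mathcal L=\sum_k\omega_k\big[\frac12(p_k-\bar p)^2+\psi(g_k)\big]$, summed over the aircraft and pairs present. By (23) and Young's inequality,
$$\begin{aligned}\dot{\mathcal L}&=\sum_kf_k\big[-K\omega_k(g_k+s)+(\omega_k-\omega_{k+1})(p_{k+1}-\bar p)\big]\\&\le-cK\sum_k\omega_kf_k^2+\frac{C}{Kn^2}\mathcal L+CKs_-^2\sum_{k\text{ present}}\omega_k .\end{aligned}$$
Entry $k$ adds $\frac12\omega_k(\epsilon_k-\bar p)^2$. For large $B_0$, its Gronwall factor satisfies
$$e^{C(t-t_k)/(Kn^2)}\le e^{C+2C|k-m|/(B_0n)}\le C\omega_k^{-1/2}.$$
The last source term contributes at most $CK^2n^2s_-^2\omega_k^{1/2}$ for each $k$. Summing gives (24).

(ii) Apply (i) with $n=B_0/K$ and $\bar p=\epsilon_m$. By (25), the right side of (24) is at most $Cc_1^2\epsilon^2$. For small $c_1$, it follows that $p_m\ge\epsilon/4$ on $[t_m,t_{m+1})$. Hence
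$$u_m(t_{m+1})=\int_{t_m}^{t_{m+1}}e^{-K(t_{m+1}-t')}p_m(t')\,dt'\ge c\epsilon\ge s_- ,$$
after decreasing $c_1$ if necessary. The distance at entry is $T+u_m(t_{m+1})\ge1$. ∎

**Theorem 3.** Let Assumption 1 hold, $M=1$ and $0<K\le K_0$.

(i) If $T\ge1$ and (13) holds, every admissible stream satisfies
$$H(t)\le C\mu\log\big(2+\min\{Kt,1/s\}\big),$$
where $1/0=\infty$.

(ii) Fix $K$ and $0<h\le\mu_0\min\{1,K\}$. For all sufficiently small $s>0$, some admissible stream has $\sup H\ge c\mu\log(1/s)$. For $s=0$ and all sufficiently large $t$, some admissible stream has $\sup_{[0,t]}H\ge c\mu\log t$.

(iii) If $T<1$, then (14) fails for every choice of $\mu_0$ and $C$, even if they may depend on $K$ and $T$.

*Proof.* (i) We may assume (4), since the reduction leaves $s$ at least $\min\{s,1\}$. Here $\nu=\mu$. Let $E_z$ be the window energy at a fixed observation time, for distance $z$ and length $L(z)$.

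For $z\in[z_i,z_i+L(z_i)]$, aircraft $i$ has weight at least $1/4$, and $L(z)\le\sqrt2L(z_i)$. By (16) and (17), $E_z\le C\mu(1+Kz)^{-1/2}$. Therefore
$$\sum_{z_i\le Z}e_i\le C\int_0^{Z+L(Z)}\frac{E_z}{L(z)}\,dz\le C\mu\log(2+KZ).\tag{26}$$
Since $z_i\le2t$, this proves the bound in terms of $Kt$.

Now let $s>0$ and $\zeta=Kz\ge\Lambda$. We estimate time averages over $[z/2,z]$ in the window. By (7), (8) and (17), the average of $\mathcal V+\mathcal F$ is at most $C\mu\zeta^{-3/2}$. Split $\mathcal A$ into two parts.

- If $x_i\ge-z/4$, then $z_i\ge z/4$, so $\sigma_{ij}\le C\zeta^{-1/4}$ by (14). By the bound on $\int\mathcal S$ in (10), these terms have average at most $C\mu\zeta^{-3/4}/s$.
- If $x_i<-z/4$, then $w_i\le C\zeta^{-2}$ and $z_i\le z$. By (26), these terms total at most $C\mu\zeta^{-2}\log(2+\zeta)$.

Proposition 1 now bounds the average of $E$. Apply (8) from a time at which $E$ is at most its average, and recall that $I(z/4)\le C\mu/\zeta$. This gives
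$$E_z\le C\mu\big(\zeta^{-1}+\zeta^{-3/4}/s\big).$$
In the integral in (26), $dz/L(z)=d\zeta/\sqrt{\Lambda+\zeta}$. The range $\zeta\ge\Lambda+s^{-4}$ therefore contributes at most $C\mu$. The remaining range contributes at most $C\mu\log(2+1/s)$.

(ii) Let $0\le s\le1$ and $\epsilon=\sqrt{2h}$, so that $\mu$ is comparable to $\epsilon^2/K$. Put $j_0=\lceil K^{-1/2}\rceil$ and $n_j=j\lceil B_1/K\rceil$, where $B_1\ge B_0$ is a large constant.

Send a single file made of blocks $j=j_1,j_1-1,\dots,j_0$, in that order. Block $j$ has $2n_j$ aircraft. Along it, $\epsilon_k$ rises linearly from $\epsilon/2$ to $\epsilon$ in $n_j$ steps and then falls at the same rate. For large $B_1$, (25) holds. Theorem 1, applied to the first $m$ aircraft, and Proposition 4(ii) show by induction that the stream is admissible.

Let $t$ be the last entry time. Consider block $j$, with first index $m$ and $n=n_j$. Then
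$$t-t_m\le4jn\le4Kn^2/B_1 .$$
Set $\chi_k=(k-m)(m+n-k)/n^2$ for $m\le k\le m+n$, and $\chi_k=0$ otherwise. Extend $p_k$ by the value $\epsilon_k$ before entry, and define
$$Q=\sum_k\chi_k(p_{k+1}-p_k).$$
Then $Q(t_m)=\frac\epsilon{2n}\sum_k\chi_k\ge\epsilon/16$. By (23), summation by parts and $f_k\ge0$,
$$\dot Q=\sum_kf_k(\chi_{k+1}-2\chi_k+\chi_{k-1})\ge-\frac2{n^2}\sum_{m<k<m+n}f_k .$$

Estimate (24) with $\bar p=0$ gives $\int\sum_{m<k<m+n}f_k^2\le Cn\epsilon^2/K$. By the Cauchy–Schwarz inequality, $Q$ loses at most $C\epsilon/\sqrt{B_1}$ up to time $t$. Hence $Q(t)\ge\epsilon/32$ for large $B_1$.

Let $H_j$ be the sum of the $e_i$ over block $j$ at time $t$. Use the second identity in (23), and sum the terms $\dot g_k$ by parts. Since $|\chi_{k+1}-\chi_k|\le1/n$ and $Kn\ge1$,
$$Q(t)\le C\big(K\sqrt n+n^{-1/2}\big)\sqrt{H_j}+Kns\le CK\sqrt{nH_j}+Cjs .$$
If $j_1s\le c\epsilon$, it follows that $H_j\ge c\epsilon^2/(K^2n_j)\ge c\mu/j$. Summing over the blocks gives
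$$H(t)\ge c\mu\log(j_1/j_0),\qquad t\le Cj_1^2/K.$$
For $s>0$ take $j_1=\lfloor c\epsilon/s\rfloor$. For $s=0$, any $j_1$ is allowed. Both claims follow.

(iii) Suppose (14) holds for some $T<1$. Choose $h$ so small that it implies $e_i\le\eta$, and let $\epsilon=\sqrt{2h}$. Choose $T'$ with $\max\{T,1/2\}<T'<1$ and $1-T'\le c_1\epsilon K^{1/2}$. By induction with Proposition 4(ii), the infinite single file with $t_k=kT'$ and $\epsilon_k=\epsilon$ is $(T,1,h)$-admissible.

At time $t_m$ we have $z_k\ge(m-k)/4$, so (14) gives $\sum_{k<m}(g_k)_+=o(m)$. Hence $x_1-x_m\ge m-o(m)$. But (14) also gives $v_1\to0$, so
$$x_1-x_m=(m-1)T'+u_1(t_m)=mT'+o(m).$$
This contradicts $T'<1$. ∎

**Remark 2.** For single entries satisfying (13) with $T>1$, part (i) gives the uniform bound on $H$ sought in [1], with no gradient inequality assumed along the trajectory. Part (ii) shows that for $T\le1$ no positive entry tolerance gives such a bound. At $T=1$, Theorem 1 nevertheless guarantees safety.

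## 4 Numerical Illustration

We translate the results to the parameters of [1]. No new simulation is reported.

| Quantity | Value |
|---|---|
| Reference speed | 10 m/s |
| Damping gain | 0.1 s⁻¹ |
| Desired separation in the $\sigma$-norm ($\varepsilon=0.9$) | 10 |
| Cross-section $P$ | 40 m × 40 m |

The Euclidean range $d$ solves $(\sqrt{1+0.9d^2}-1)/0.9=10$, so $d=\sqrt{110}\approx10.49$ m. The cross-section is wider than $2d$, and all three theorems apply.

The headway $T=1$ corresponds to about 1.05 s, or 3,432 aircraft per hour. The simulation in [1] demonstrates 360 per hour. Theorem 1 gives a positive entry tolerance at the higher rate, for unlimited operation. Because Proposition 1 uses compactness, we have no numerical value for this tolerance, and we do not claim that it covers the entry errors of that simulation.

## 5 Conclusion

For a straight polygonal link with a common, bounded damping gain, metering and a local energy check at the entrance keep an endless stream safe at every flow rate up to the single-file rate. The entry tolerance is at least of order $\min\{1,KT\}$. It is exactly of this order in rectangular links wider than two interaction ranges when pairs may enter. For single entries, a uniform bound on the Hamiltonian costs a logarithmic factor near the single-file rate and is impossible at that rate.

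Several questions remain open. Above the single-file rate our decay estimate fails, but we have not decided whether safety fails too. We have also not determined the optimal order for narrow links or strictly single entries, treated unequal damping gains, or obtained explicit constants.
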